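# Distributed Average Tracking for Lipschitz-Type Systems from Relative Outputs: Solvability and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed average tracking on a fixed connected undirected graph when only relative outputs are measured. Agents and references share a known linear part $(A,B,C)$ and an unknown globally Lipschitz term in the input channel. The references may be unbounded. Three results are obtained. First, if $(A,B)$ is stabilizable and $(A,B,C)$ is strongly detectable, an adaptive algorithm tracks the average of the full reference states exponentially from noise-free measurements. It allows any relative degree and needs neither the Lipschitz constant nor global graph data. Second, under the same two conditions, a linear algorithm with a common unbounded time-varying gain achieves this without communication. Both algorithms attain every rate below an explicit limit that no controller can exceed for all Lipschitz terms. Third, the two conditions are necessary. If $A$ is not Hurwitz, they are necessary for every positive Lipschitz bound, provided that the controller must tolerate sensor noise below some positive envelope, however small.

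## 1 Introduction

In distributed average tracking (DAT), each agent of a network has a time-varying reference, and all agents must follow the mean of these references through local interaction. The problem arises in sensor fusion and formation control. The first algorithms were linear [1], and a survey is given in [2].

Exact tracking of references with bounded derivatives was achieved by signum coupling in [3], and robustness to initialization was treated in [4]. References generated by linear systems with bounded inputs were considered in [5], and unbalanced digraphs in [6]. Unbounded references and unknown Lipschitz-like terms were allowed in [7], for second-order agents with state measurements. Less is known when only outputs are measured. The algorithms of [8] assume bounded reference inputs. The protocol REDCHO [9] recovers the average of scalar signals together with its derivatives. It assumes a known bound on a combination of derivatives of the disagreement, and its exact convergence is proved semiglobally.

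Zhao and Liu [10] posed the problem for a general stabilizable pair $(A,B)$ with a Lipschitz term; see also the journal article [11]. Their main theorem uses the full states and a known Lipschitz constant, and their adaptive and continuous variants assume bounded references. They left the case of relative output measurements open. Moreover, the main theorem of [10] is false as stated, as Remark 1 shows.

This paper treats the open case. Its contributions are three-fold.

First, Theorem 1 gives global exponential DAT from noise-free relative outputs under stabilizability and strong detectability. The Lipschitz constant is unknown, the references may be unbounded, and the adaptive gains change only finitely often. For $C=I$, strong detectability is automatic. The conclusion claimed in [10] therefore holds under the hypotheses made there, with a different algorithm.

Second, Theorem 2 gives a linear algorithm in which agents exchange no messages. The price is a common gain that tends to infinity.

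Third, Theorem 3 shows that neither the conditions nor the rate can be improved, even by a centralized controller. If the conditions fail, then above the Lipschitz bound up to which zero input works, no controller tolerates all sensor noise below any positive envelope. To my knowledge, no such characterization was previously available for DAT.

Several tools are borrowed. Antisymmetric edge coupling comes from [3, 5], edge gains formed from node gains from [7], and the stabilized filter from [10]. Strong detectability is Hautus' condition for unknown-input observation [12]. Exact differentiators are due to Levant [14]. They were given variable gains in [16] and combined with norm observers in [17]. Tuning by switching goes back at least to [18]. High-gain observers were used to synchronize minimum-phase agents without communication in [19], and averaging by strong coupling appears in [20]. The lower bound uses the hidden trajectories familiar from zero-dynamics attacks [21].

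*Notations.* The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\otimes$ is the Kronecker product. A bar denotes an average over agents, as in $\bar r=\frac1N\sum_i r_i$. Put $h(z)=z/\|z\|$ for $z\ne0$ and $h(0)=0$. Discontinuous equations are understood in Filippov's sense, and differential relations hold almost everywhere. The letter $c$ denotes positive constants that may change from line to line. They may depend on the problem data and on the solution, but not on time or on a switching index.

## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G$ be a graph with $N\ge2$ nodes, edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and Laplacian $L$. Put $M=I_N-\frac1N\mathbf 1\mathbf 1^T$.

**Assumption 1.** The graph $\mathcal G$ is fixed, connected and undirected.

**Lemma 1.** Under Assumption 1, there is $\lambda_2>0$ with $z^TLz\ge\lambda_2\|Mz\|^2$ for all $z$. The matrix $e^{-Lt}$ is stochastic for $t\ge0$, and its entries have a common positive lower bound for $t\ge1$.

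These facts are standard. For the last one, $e^{-L}$ is entrywise positive, and the rows of $e^{-L(t-1)}e^{-L}$ are convex combinations of its rows.

### 2.2 Structure of the linear part

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{q\times n}$. After deleting redundant inputs and outputs, assume $\operatorname{rank}B=m\ge1$ and $\operatorname{rank}C=q\ge1$. Let $\mathcal S$ be the set of $s\in\mathbb C$ such that

$$
\operatorname{rank}\,[\,sI-A\;\;B\,]<n\qquad\text{or}\qquad
\operatorname{rank}\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}<n+m .
$$

This set is finite or equal to $\mathbb C$. Define

$$
\lambda^*=-\sup\{\operatorname{Re}s:s\in\mathcal S\},
$$

with $\lambda^*=+\infty$ if $\mathcal S$ is empty.

**Assumption 2.** $\lambda^*>0$. Equivalently, $(A,B)$ is stabilizable and $(A,B,C)$ is strongly detectable.

Morse's theorem [13] states that there are matrices $F,H_0$ and bases of the state, input and output spaces in which $(A-BF-H_0C,B,C)$ is a direct sum of the following systems:

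- one block $Z$, possibly empty, with no inputs or outputs;
- chains of integrators, each having its own input in the last equation, or its first coordinate as its own output, or both.

**Lemma 2.** Under Assumption 2, in suitable bases,

$$
A-BF=\begin{bmatrix}Z&GC_1\\0&A_1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\B_1\end{bmatrix},\qquad C=[\,0\;\;C_1\,],\qquad A_1=J+HC_1. \tag{1}
$$

Here $J$ consists of $q$ integrator chains of lengths $n_1,\dots,n_q$, and $C_1$ selects their first coordinates. The matrix $B_1$ vanishes outside their last rows. The eigenvalues of $Z$ and the uncontrollable eigenvalues of $(A_1,B_1)$ belong to $\mathcal S$.

**Proof.** On a chain of length $k$ without an output, the vector $v=(1,s,\dots,s^{k-1})$ satisfies $Cv=0$ and $(sI-A)v\in\operatorname{im}B$ for every $s$. This would give $\mathcal S=\mathbb C$. Hence every chain has an output, and (1) follows by splitting $H_0$ into $G$ and $H$.

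If $Z\eta=s\eta$, then $v=(\eta,0)$ satisfies $Cv=0$ and $(sI-A)v=-BFv$. If $\psi A_1=s\psi$ and $\psi B_1=0$, then $(0,\psi)[\,sI-A\;\;B\,]=0$. ∎

Fix $0<\lambda<\lambda'<\lambda^*$. By Lemma 2, $\|e^{Zt}\|\le ce^{-\lambda't}$ and $(A_1+\lambda I,B_1)$ is stabilizable. Thus the Riccati equation

$$
(A_1+\lambda I)^TP+P(A_1+\lambda I)-PB_1B_1^TP+I=0 \tag{2}
$$

has a solution $P>0$. Put $K=-B_1^TP$ and $Q=B_1^TPB_1>0$. Along $\dot\xi=A_1\xi+B_1v$, one has

$$
\tfrac{d}{dt}\,\xi^TP\xi=-2\lambda\,\xi^TP\xi-\|\xi\|^2+\|K\xi\|^2-2(K\xi)^Tv, \tag{3}
$$

$$
\tfrac{d}{dt}\,(K\xi)^TQ^{-1}K\xi=2(K\xi)^T\big(Q^{-1}KA_1\xi-v\big). \tag{4}
$$

### 2.3 Two observers

The first observer is linear. Let the $j$th column of $\Gamma(\ell)$ have the entry $\binom{n_j}{l}\ell^{\,l}$ in row $l$ of chain $j$, and zeros outside that chain.

**Lemma 3.** There are $\kappa,c>0$, depending only on (1), with the following property. Let $\ell(t)\ge1$ be $C^1$, and let

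$$
\dot\varepsilon=(J-\Gamma(\ell)C_1)\varepsilon+B_1w+(H+\Gamma(\ell))\nu .
$$

Then there is a locally absolutely continuous function $E\ge\|\varepsilon\|$ such that, whenever $|\dot\ell|\le\kappa\ell^2$,

$$
\dot E\le-\kappa\ell E+c\|w\|+c\ell^{\,n}\|\nu\|. \tag{5}
$$

**Proof.** Let $D(\ell)$ be diagonal with entry $\ell^{\,n_j-l}$ in row $l$ of chain $j$. Then $z=D(\ell)\varepsilon$ obeys

$$
\dot z=\ell\,(J-\Gamma(1)C_1)z+(\dot\ell/\ell)D'(1)z+B_1w+D(\ell)(H+\Gamma(\ell))\nu .
$$

All eigenvalues of $J-\Gamma(1)C_1$ equal $-1$, and $\|D(\ell)(H+\Gamma(\ell))\|\le c\ell^{\,n}$. Take a strict Lyapunov matrix $S\ge I$ for $J-\Gamma(1)C_1$ and put $E=(z^TSz)^{1/2}$. For small $\kappa$, the decay from the first term absorbs the second term, which gives (5). ∎

The second observer is exact. By [14, 15], for each $k\ge1$ there are $a_1,\dots,a_k>0$ such that the inclusion

$$
\dot z_l=z_{l+1}-a_l|z_1|^{1-l/k}\operatorname{sgn}z_1\quad(l<k),\qquad
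\dot z_k\in-a_k\operatorname{sgn}z_1+[-1,1] \tag{6}
$$

has a continuous positive definite Lyapunov function $W$ with

$$
W(b^kz_1,b^{k-1}z_2,\dots,bz_k)=bW(z)\qquad(b>0).
$$

Away from the origin, $W$ is $C^1$ and its derivative along every velocity allowed by (6) is at most $-1$. This $W$ is a rescaled root of the homogeneous Lyapunov function in [15]. For $k=1$, take $a_1=2$ and $W=|z_1|$.

For $y\in\mathbb R^q$, let $\Psi(y)$ have the entry $a_l|y_j|^{1-l/n_j}\operatorname{sgn}y_j$ in row $l$ of chain $j$, with the coefficients for $k=n_j$. For a gain $\Lambda(t)>0$, denote by $\mathcal O(y,v,\Lambda)$ the system

$$
\dot{\hat\xi}=J\hat\xi+Hy+B_1v+\Lambda\,\Psi\big((y-C_1\hat\xi)/\Lambda\big). \tag{7}
$$

The next lemma is a version of the variable-gain result in [16].

**Lemma 4.** Let $\dot\xi=A_1\xi+B_1(v+w)$ and $y=C_1\xi$, and let $\hat\xi$ obey (7).

1. For all $c_0,\theta>0$ there is $\delta>0$ with the following property. If $|\dot\Lambda|\le c_0\Lambda$ and $\|B_1w\|\le\Lambda$ on $[\tau,\tau')$, and $\|\xi(\tau)-\hat\xi(\tau)\|\le\delta\Lambda(\tau)$, then $\hat\xi=\xi$ on $[\tau+\theta,\tau')$.
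2. If $C_1\hat\xi=y$ on an interval of positive length, then $\hat\xi=\xi$ there.

**Proof.** Each chain $z$ of $(\xi-\hat\xi)/\Lambda$ obeys (6) with the added term $-(\dot\Lambda/\Lambda)z$. Homogeneity gives $|\nabla W(z)^Tz|\le cW(z)$. Hence $\dot W\le-1+cW$ for $z\ne0$. Choose $\delta$ so that initially $W\le\min\{1/(2c),\theta/2\}$. Then $W$ decreases at rate at least $1/2$ until it vanishes, and it cannot leave zero. This proves part 1.

In part 2, the injection vanishes in all rows but the last of each chain. Each further error coordinate is therefore the derivative of the preceding one, and the first is zero. ∎

## 3 Main results

### 3.1 Adaptive output-feedback tracking algorithm design

The agents and their references are described by

$$
\dot x_i=Ax_i+Bf(x_i,t)+Bu_i,\qquad \dot r_i=Ar_i+Bf(r_i,t),\qquad i=1,\dots,N. \tag{8}
$$

Let $\mathcal F_\gamma$ be the set of functions $f$ that are measurable in $t$ and satisfy $f(0,t)=0$ and $\|f(x,t)-f(x',t)\|\le\gamma\|x-x'\|$.

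**Assumption 3.** $f\in\mathcal F_\gamma$ for some $\gamma>0$.

The agents know $(A,B,C)$, but not $f$, $\gamma$, $N$ or $L$. Agent $i$ measures only

$$
y_{i0}=C(x_i-r_i),\qquad y_{ij}=C(x_i-x_j),\quad j\in\mathcal N_i. \tag{9}
$$

The objective is that $e_i=x_i-\bar r$ tends to zero for every $i$. The spread of the references is measured by

$$
R(t)=\sum_i\sum_{j\in\mathcal N_i}\|r_i(t)-r_j(t)\|.
$$

Sections 3.1 and 3.2 use the bases of Lemma 2, which affects only constants. Write a state as $x=(\eta,\xi)$, and put $Tx=\xi$ and $\varphi(x,t)=f(x,t)+Fx$. Then $\varphi$ is globally Lipschitz, and each system in (8) takes the form

$$
\dot\eta=Z\eta+GC_1\xi,\qquad \dot\xi=A_1\xi+B_1(\varphi(x,t)+u), \tag{10}
$$

with $u=0$ for a reference.

Gains are adjusted by *tuners*, each of which watches a signal called its residual. A tuner outputs $k!$ on $[t_k,t_{k+1})$, where $t_1=0$. The time $t_{k+1}$ is the first of $t_k+2,t_k+3,\dots$ for which the residual is not identically zero on $[t_k+1,t_{k+1})$. If there is no such time, then $t_{k+1}=\infty$. Thus the residual always vanishes on $[t_k+1,t_{k+1}-1)$. In particular, a tuner switches finitely often if and only if its residual is eventually zero.

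Agent $i$ receives $y_{j0}$ from each neighbor and forms

$$
z_{ij}=y_{ij}-y_{i0}+y_{j0}=C(r_i-r_j).
$$

It runs the scalar weight

$$
\dot\rho_i=\lambda(1-\rho_i)+\sum_{j\in\mathcal N_i}\big(\rho_j-\rho_i+\|z_{ij}\|\big),\qquad\rho_i(0)\ge1, \tag{11}
$$

the filter

$$
\begin{aligned}
\dot s_i&=A_1s_i+B_1v_i,\qquad v_i=Ks_i+\sum_{j\in\mathcal N_i}(\alpha_i\rho_i+\alpha_j\rho_j)\,h(\sigma_{ij}),\\
\sigma_{ij}&=K\big(s_i+\tfrac12\hat d_{ij}\big)-K\big(s_j+\tfrac12\hat d_{ji}\big),
\end{aligned} \tag{12}
$$

and the controller

$$
u_i=v_i+\mu_i\rho_i\,h(K\hat x_i). \tag{13}
$$

**Algorithm 1.** The remaining quantities are chosen as follows.

1. Compute (1), choose $\lambda\in(0,\lambda^*)$, and obtain $K$ from (2).
2. Let $\hat d_{ij}$ be the state of $\mathcal O(z_{ij},0,\beta_{ij}\rho_i)$. Tune $\beta_{ij}$ with the residual $z_{ij}-C_1\hat d_{ij}$. Reset $\hat d_{ij}$ to zero whenever $\beta_{ij}$ switches.
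3. Tune $\alpha_i$ with the residual $(\sigma_{ij})_{j\in\mathcal N_i}$.
4. Let $\hat x_i$ be the state of $\mathcal O(y_{i0}-C_1s_i,\,u_i-v_i,\,\mu_i\rho_i)$. Tune $\mu_i$ with the residual $(y_{i0}-C_1s_i-C_1\hat x_i,\;K\hat x_i)$. Reset $\hat x_i$ to zero whenever $\mu_i$ switches.

The message from $j$ to $i$ consists of $y_{j0}$, $\rho_j$, $\alpha_j$ and $K(s_j+\frac12\hat d_{ji})$. The identity $\sigma_{ji}=-\sigma_{ij}$ holds on the whole state space. Hence the coupling terms in (12) sum to zero along every Filippov solution, including sliding motions.

**Theorem 1.** Let Assumptions 1–3 hold, and let the measurements (9) be exact. Apply (11)–(13) with Algorithm 1, from arbitrary initial values of $x_i,r_i,s_i,\hat d_{ij},\hat x_i$. Then every solution extends to $[0,\infty)$, every tuner switches finitely often, and

$$
\|x_i(t)-\bar r(t)\|\le ce^{-\lambda t},\qquad \|u_i(t)\|\le c\Big(1+\sup_{\tau\le t}R(\tau)\Big).
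$$

**Proof.** The references and weights exist for all time and do not depend on the other states. The switches of each tuner are at least two time units apart. On bounded intervals, the remaining equations have measurable right-hand sides of linear growth. Hence solutions exist on $[0,\infty)$. The rest of the proof has four steps.

*First, every weight dominates the spread of the whole network.* Put $Y_i=\sum_{j\in\mathcal N_i}\|z_{ij}\|$ and

$$
\Theta(t)=1+\int_0^te^{-\lambda(t-\tau)}\sum_iY_i(\tau)\,d\tau .
$$

The function $e^{\lambda t}\Theta(t)$ is nondecreasing. The claim is that

$$
R\le c\Theta,\qquad \Theta/c\le\rho_i\le c\Theta,\qquad|\dot\rho_i|\le c\rho_i,\qquad
\rho_i(\tau)\le ce^{\lambda(t-\tau)}\rho_i(t)\quad(\tau\le t). \tag{14}
$$

For an edge, write $r_i-r_j=(\eta,\xi)$. Since $\dot\eta=Z\eta+Gz_{ij}$, one has $\|\eta\|\le c\Theta$. Lemma 3 applies with constant $\ell$ and with

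$$
\varepsilon=\xi,\qquad \nu=z_{ij},\qquad w=\varphi(r_i,t)-\varphi(r_j,t).
$$

Here $\|w\|\le c(\|\eta\|+E)$ with $c$ independent of $\ell$. A large $\ell$ therefore gives

$$
\dot E\le-2\lambda E+c(\Theta+\|z_{ij}\|).
$$

Since $\int_0^te^{-2\lambda(t-\tau)}\Theta(\tau)\,d\tau\le\Theta(t)/\lambda$, it follows that $E\le c\Theta$. Thus $R\le c\Theta$. In turn, $\dot\Theta=\lambda(1-\Theta)+\sum_iY_i\le c\Theta$.

In stacked form, (11) gives

$$
\rho(t)=\mathbf 1+e^{-(\lambda I+L)t}(\rho(0)-\mathbf 1)+\int_0^te^{-\lambda(t-\tau)}e^{-L(t-\tau)}Y(\tau)\,d\tau .
$$

By Lemma 1, $1\le\rho_i\le c\Theta$. For $t\ge1$, restricting the integral to $[0,t-1]$ yields

$$
\rho_i(t)\ge\Theta(t-1)/c\ge\Theta(t)/c.
$$

For $t\le1$, the lower bound follows from $\rho_i\ge1$. The last two claims in (14) now follow from (11) and the monotonicity of $e^{\lambda t}\Theta$.

*Second, the edge observers become exact.* By (14), both $\|T(r_i-r_j)\|$ and $\|B_1(\varphi(r_i,t)-\varphi(r_j,t))\|$ are at most $c\rho_i$. Suppose that $\beta_{ij}$ switches to a sufficiently large value. Because of the reset, Lemma 4(1) then applies with $\theta=1$, and no further switch occurs. Hence $\beta_{ij}$ switches finitely often. By Lemma 4(2), eventually $\hat d_{ij}=T(r_i-r_j)$ on every edge.

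*Third, the filter recovers the average.* Put

$$
p_i=s_i+Tr_i,\qquad \tilde p_i=p_i-\bar p,\qquad \omega_i=\varphi(r_i,t)-KTr_i,\qquad g_{ij}=\alpha_i\rho_i+\alpha_j\rho_j .
$$

Averaging (12) gives $\dot{\bar s}=(A_1+B_1K)\bar s$. Hence $\bar s=O(e^{-\lambda t})$ by (3). For large $t$, one has $\sigma_{ij}=K(\tilde p_i-\tilde p_j)$ and

$$
\dot{\tilde p}_i=A_1\tilde p_i+B_1\Big(K\tilde p_i+\omega_i-\bar\omega+\sum_{j\in\mathcal N_i}g_{ij}h(\sigma_{ij})\Big).
$$

By connectivity, $\|K\tilde p_l\|\le\sum_{\mathcal E}\|\sigma_{ij}\|$ and $\|\omega_l-\bar\omega\|\le c\Theta$ for every $l$. Consider

$$
V_1=\sum_i\tilde p_i^TP\tilde p_i,\qquad V_2=\sum_i(K\tilde p_i)^TQ^{-1}K\tilde p_i .
$$

Pairing the two ends of each edge in (3) and (4) gives

$$
\dot V_1\le-2\lambda V_1-2\sum_{\mathcal E}(g_{ij}-c\Theta)\|\sigma_{ij}\|, \tag{15}
$$

$$
\dot V_2\le-2\sum_{\mathcal E}\big(g_{ij}-c\Theta-c\sqrt{V_1}\big)\|\sigma_{ij}\|. \tag{16}
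$$

For each edge there are two cases. If $\alpha_i$ switches finitely often, then $\sigma_{ij}$ is eventually zero. Otherwise $g_{ij}/\Theta\to\infty$ by (14). In both cases the corresponding summand in (15) is eventually nonnegative, so $V_1=O(e^{-2\lambda t})$.

The same alternative in (16), with $\Theta\ge1$, gives for large $t$

$$
\dot V_2\le-2\sum_{\mathcal E}\|\sigma_{ij}\|\le-\sqrt{V_2}/c .
$$

Thus all $\sigma_{ij}$ vanish after a finite time, and every $\alpha_i$ switches finitely often. Moreover,

$$
p_i-T\bar r=\tilde p_i+\bar s=O(e^{-\lambda t}),\qquad\|s_i\|\le c+R\le c\rho_i. \tag{17}
$$

*Fourth, each agent follows its filter.* Fix $i$ and omit this index. Put $\tilde x=Tx-p$ and $w=\varphi(x,t)-\varphi(r,t)$, and write $x-r=(\eta,\tilde x+s)$. Then $C_1\tilde x=y_{i0}-C_1s$ and

$$
\dot\eta=Z\eta+GC_1(\tilde x+s),\qquad\dot{\tilde x}=A_1\tilde x+B_1\big(\mu\rho\,h(K\hat x)+w\big).
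$$

Let $X=\|(\eta,\tilde x)\|/\rho$ and $V_3=\tilde x^TP\tilde x$. By (17), $\|w\|\le c(X+1)\rho$. There is $c_1\ge1$ such that, for $t_k\le\tau\le t\le t_{k+1}$ and $\mu=k!$,

$$
X(t)\le c_1\big(X(\tau)+(t-\tau)\mu\big)\qquad\text{if }t-\tau\le1, \tag{18}
$$

$$
X(t)\le c_1\big(X(\tau)+1\big)\qquad\text{if }\dot V_3\le-2\lambda V_3\text{ on }[\tau,t]. \tag{19}
$$

Indeed, (18) follows from $\dot X\le c(X+\mu)$. Under the condition in (19), the last inequality of (14) gives $\|\tilde x(t')\|\le cX(\tau)\rho(t')$ for $t'\in[\tau,t]$. Consequently,

$$
\|\eta(t)\|\le ce^{-\lambda'(t-\tau)}X(\tau)\rho(\tau)+c(X(\tau)+1)\int_\tau^te^{-\lambda'(t-t')}\rho(t')\,dt'.
$$

By (14) and $\lambda'>\lambda$, this is at most $c(X(\tau)+1)\rho(t)$, which proves (19).

Suppose that $\mu$ switches infinitely often. On $[t_k+1,t_{k+1}-1)$ the residual vanishes. There $K\tilde x=0$ by Lemma 4(2), and $\dot V_3\le-2\lambda V_3$ by (3). Apply (19) on this interval and (18) on the two adjacent unit intervals. This gives $X(t_{k+1})\le c(X(t_k)+k!)$, that is,

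$$
\frac{X(t_{k+1})}{(k+1)!}\le\frac{c}{k+1}\Big(\frac{X(t_k)}{k!}+1\Big).
$$

Hence $X(t_k)/k!\to0$.

Choose $c_2$ so that each of the quantities

$$
\|B_1w\|,\qquad\|K\tilde x\|+2\|w\|,\qquad2\|Q^{-1}KA_1\tilde x\|+2\|w\|
$$

is at most $c_2(X+1)\rho$. Fix $\theta\in(0,\frac12]$ with $4c_1^2c_2\theta<1$. One more smallness condition on $\theta$, independent of $k$, appears below. Let $\delta$ be given by Lemma 4(1). Take $k$ so large that $\mu=k!$ satisfies

$$
\theta\mu\ge1,\qquad X(t_k)\le\min\{\theta,\delta\}\mu .
$$

Call a time *good* if $c_2(X+1)<k!$. By (18), $X\le2c_1\theta\mu$ on $[t_k,t_k+\theta]$, so all these times are good. Let $t^*\le t_{k+1}$ be maximal such that all times in $[t_k,t^*)$ are good.

Since $\hat x(t_k)=0$, Lemma 4(1) gives $\hat x=\tilde x$ on $[t_k+\theta,t^*)$. On this interval, (3) yields

$$
\dot V_3\le-2\lambda V_3+\|K\tilde x\|\big(\|K\tilde x\|+2\|w\|-2\mu\rho\big)\le-2\lambda V_3 .
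$$

By (19), $X+1\le4c_1^2\theta\mu$ up to and including $t^*$. Thus $t^*$ is good, and continuity forces $t^*=t_{k+1}$.

Now put $V_4=(K\tilde x)^TQ^{-1}K\tilde x$. By (4), $\dot V_4\le-\mu\rho\|K\tilde x\|$ on $[t_k+\theta,t_{k+1})$. By (14), $\rho$ varies by a bounded factor on unit intervals. Hence there is $c_3$, independent of $\theta$ and $k$, such that

$$
\sqrt{V_4(t_k+\theta)}\le c_3\theta\mu\rho(t_k),\qquad\tfrac{d}{dt}\sqrt{V_4}\le-\mu\rho(t_k)/c_3 ,
$$

where the second inequality holds on $[t_k+\theta,t_k+1]$ while $V_4>0$. Require also $c_3^2\theta\le\frac12$. Then $V_4=0$ on $[t_k+1,t_{k+1})$. The whole residual vanishes there, which contradicts the switch at $t_{k+1}$.

Therefore $\mu_i$ switches finitely often. Eventually $K\tilde x_i=0$, and (3) gives $\tilde x_i=O(e^{-\lambda t})$. By (17),

$$
Te_i=\tilde x_i+p_i-T\bar r=O(e^{-\lambda t}).
$$

The first block of $e_i$ obeys $\dot\eta=Z\eta+GC_1Te_i$, so it is also $O(e^{-\lambda t})$. Finally, all tuner outputs are bounded. Hence $\|u_i\|\le c\Theta$, which gives the input bound. ∎

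**Remark 1.** Theorem 1 of the preprint [10] fails even for constant references. In its notation, take

$$
N=2,\quad A=0,\quad B=Q_1=Q_2=1,\quad f=0,\quad r_1=0,\quad r_2=1 .
$$

The choices $\gamma=\frac12$, $\alpha=2$ and $\beta=\mu=\nu=1$ satisfy its design conditions. Its filter becomes

$$
\dot p_1=-p_1-2h(p_1-p_2),\qquad\dot p_2=-p_2+1+4h(p_1-p_2).
$$

Hence $2p_1+p_2\to1$. Its controller gives $x_i-p_i\to0$, so $2x_1+x_2\to1$. Tracking would require the limit $3/2$. The proof in [10] infers that the discontinuous coupling tends to zero with the consensus error, which is false during sliding. The same calculation applies to the boundary-layer algorithm of [10]. This remark concerns the preprint only.

### 3.2 Continuous output-feedback tracking algorithm design

Algorithm 1 uses discontinuous feedback and communication, and its tuners rely on exact measurements. These features can be removed if the agents share a clock. Let (9) be corrupted by locally bounded measurable noises $\nu_{i0},\nu_{ij}$, stacked as $\nu$. Consider the linear controller

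$$
\begin{aligned}
\dot{\hat\xi}_{i0}&=(J-\Gamma(\ell)C_1)\hat\xi_{i0}+(H+\Gamma(\ell))(y_{i0}+\nu_{i0}),\\
\dot{\hat\xi}_{i1}&=(J-\Gamma(\ell)C_1)\hat\xi_{i1}+(H+\Gamma(\ell))\sum_{j\in\mathcal N_i}(y_{ij}+\nu_{ij}),\\
u_i&=gK\hat\xi_{i0}+g^3K\hat\xi_{i1}.
\end{aligned} \tag{20}
$$

**Algorithm 2.** The parameters of (20) are chosen in two steps.

1. Choose $\lambda$ and $K$ as in Algorithm 1.
2. Choose a common $C^1$ function $g\ge1$ with $g\to\infty$ and $\dot g=O(g^2)$. Put $\ell=g^7$.

**Theorem 2.** Under Assumptions 1–3, every solution of (8) and (20) with Algorithm 2 satisfies

$$
\sum_i\|e_i(t)\|^2\le ce^{-2\lambda t}+c\int_0^te^{-2\lambda(t-\tau)}\Big(\frac{R^2}{g}+g^{14n}\|\nu\|^2\Big)(\tau)\,d\tau. \tag{21}
$$

In particular:

1. If $g=e^{t^2}$ and $\nu=O(e^{-8nt^2})$, then $e_i=O(e^{-\lambda t})$, whether or not the references are bounded.
2. If $R$ is bounded and $\nu=0$, then $e_i\to0$ for every admissible $g$, for example $g=\ln(t+e)$.

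**Proof.** On bounded time intervals the closed loop is globally Lipschitz in the state. Hence solutions exist for all time, and it suffices to consider large $t$. Write $e_i=(\eta_i,\xi_i)$, and let $\mathbf e,\eta,\xi$ be the stacked vectors.

First, consider the observers. They estimate $T(x_i-r_i)$ and $\sum_{j\in\mathcal N_i}T(x_i-x_j)$. Their errors satisfy the equation in Lemma 3, with the sign of the noise reversed. The respective unknown inputs are

$$
u_i+\varphi(x_i,t)-\varphi(r_i,t),\qquad\sum_{j\in\mathcal N_i}\big(u_i-u_j+\varphi(x_i,t)-\varphi(x_j,t)\big).
$$

Let $E$ be the sum of the $2N$ functions given by that lemma. By (20), these inputs are bounded by $cg^3(\|\mathbf e\|+R+E)$. Since $\dot\ell/\ell^2\to0$, (5) gives for large $t$

$$
\dot E\le-\kappa g^7E+cg^3(\|\mathbf e\|+R+E)+cg^{7n}\|\nu\|.
$$

Multiplying by $2E$ and using Young's inequality yields, for large $t$,

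$$
\tfrac{d}{dt}E^2\le-\kappa g^7E^2+c(\|\mathbf e\|^2+R^2)/g+cg^{14n}\|\nu\|^2. \tag{22}
$$

Second, consider the tracking error. One has

$$
\dot\xi_i=A_1\xi_i+B_1(u_i+w_i),\qquad w_i=\varphi(x_i,t)-\frac1N\sum_j\varphi(r_j,t),
$$

with $\|w\|\le c(\|\mathbf e\|+R)$. Let $\sigma$ stack the vectors $K\xi_i$, and let $b$ stack the vectors $KT(r_i-\bar r)$. Then

$$
u=g\sigma+g^3(L\otimes I)\sigma-gb-\Delta,\qquad\|\Delta\|\le cg^3E .
$$

The blocks of $b$ sum to zero, so $\sigma^Tb=((M\otimes I)\sigma)^Tb$. Lemma 1 and completion of the square give

$$
-2g^3\sigma^T(L\otimes I)\sigma+2g\sigma^Tb\le\frac{\|b\|^2}{2\lambda_2g}\le\frac{cR^2}{g}.
$$

For $V_5=\sum_i\xi_i^TP\xi_i$, it follows from (3) and $g\ge1$ that

$$
\begin{aligned}
\dot V_5&\le-2\lambda V_5-\|\xi\|^2-g\|\sigma\|^2+2\|\sigma\|(\|w\|+\|\Delta\|)+cR^2/g\\
&\le-2\lambda V_5-\|\xi\|^2+c(\|\mathbf e\|^2+R^2)/g+cg^5E^2 .
\end{aligned} \tag{23}
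$$

Third, let $P_0>0$ solve $(Z+\lambda I)^TP_0+P_0(Z+\lambda I)=-2I$, and put $V_6=\sum_i\eta_i^TP_0\eta_i$. Then

$$
\dot V_6\le-2\lambda V_6-\|\eta\|^2+c\|\xi\|^2 .
$$

Choose $a>0$ small and put $V=V_5+aV_6+E^2$. By (22) and (23),

$$
\dot V\le-2\lambda V-(a-c/g)\|\mathbf e\|^2-(\kappa g^7-cg^5-2\lambda)E^2+cR^2/g+cg^{14n}\|\nu\|^2 .
$$

Both brackets are positive for large $t$, and integration gives (21).

Gronwall's inequality gives $R\le ce^{ct}$. In case 1, the function $e^{2\lambda t}(R^2/g+g^{14n}\|\nu\|^2)$ is therefore integrable. In case 2, $R^2/g\to0$. Both conclusions follow from (21). ∎

### 3.3 Necessity of the design conditions

This subsection uses the original coordinates and does not impose Assumption 2.

A *controller* is now any causal system that produces locally integrable inputs $u_i$ from the possibly noisy signals $Cx_i$ and $Cr_i$, $i=1,\dots,N$. Its initial state is independent of the plant state. It may be centralized, discontinuous, hybrid or infinite-dimensional. A trajectory counts as a closed-loop solution if its restriction to each bounded interval is one. A controller *tracks* if, for all initial plant states, solutions exist, every solution on an interval $[0,\tau]$ extends to $[0,\infty)$, and every solution on $[0,\infty)$ satisfies $e_i\to0$ for all $i$.

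Let $\gamma_0$ be the infimum of those $\gamma\ge0$ for which

$$
\dot d=Ad+Bw,\qquad\|w\|\le\gamma\|d\| \tag{24}
$$

has a solution that does not tend to zero. If $A$ is not Hurwitz, then $\gamma_0=0$. For $\gamma<\gamma_0$, the input $u=0$ already tracks, because every $x_i-r_j$ solves (24).

**Theorem 3.** Let $N\ge2$.

1. For each $s\in\mathcal S$ there is a linear time-invariant $f$ with the following property. No controller, even one that knows $f$ and has exact measurements, achieves $e_1=o(e^{t\operatorname{Re}s})$ from all initial states.
2. Let $\lambda^*\le0$ and $\gamma>\gamma_0$, and let $\nu^*:[0,\infty)\to(0,\infty)$ be continuous. Then no controller tracks for all $f\in\mathcal F_\gamma$ and all noises bounded by $\nu^*(t)$. This holds even if only the measurement of $Cr_1$ is noisy.

**Proof.** Suppose that $\psi A=s\psi$ and $\psi B=0$ for some row vector $\psi\ne0$. Then $\psi e_1(t)=e^{st}\psi e_1(0)$ for all inputs. This proves part 1 for uncontrollable eigenvalues, and part 2 when $(A,B)$ is not stabilizable.

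In the remaining cases there are $s$, $v_0\ne0$ and $w_0$ with

$$
(sI-A)v_0=Bw_0,\qquad Cv_0=0,
$$

where $\operatorname{Re}s\ge0$ in part 2. If $v_0$ is a multiple of a real vector, scale it to be real and take real parts. This replaces $s$ by $\operatorname{Re}s$. One may thus assume that either $s,v_0,w_0$ are real, or $\operatorname{Re}v_0$ and $\operatorname{Im}v_0$ are linearly independent. Normalize so that $\|\operatorname{Re}v_0\|=1$. Then

$$
\|\operatorname{Re}(e^{st}v_0)\|\ge e^{t\operatorname{Re}s}/c. \tag{25}
$$

For part 1, choose a real matrix $F_0$ with $F_0v_0=w_0$, and put $f(x,t)=F_0x$. Adding $\operatorname{Re}(e^{st}v_0)$ to $r_1$ turns any closed-loop solution into another one with the same measurements and agent states. By (25), the two errors cannot both be $o(e^{t\operatorname{Re}s})$.

For part 2, assume that $(A,B)$ is stabilizable and that some controller tracks for all admissible $f$ and noises. Since agents and references share $f$, a change of $f$ must be hidden from the agents as well as from the sensors. The argument has three steps.

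*First, there is a reference that stays away from the average.* Choose $\gamma_1<\gamma$ for which (24), with $\gamma_1$ in place of $\gamma$, has a solution that does not tend to zero. This inclusion has a continuous right-hand side with compact convex values and linear growth. Its solutions with $\|d(0)\|=1$ therefore form a compact set under locally uniform convergence.

If each of them entered the open ball of radius $\frac12$, they would all do so within a common time. By scaling and time invariance, every solution would then tend to zero. Hence, after scaling, there is a solution $\zeta$ with input $w_\zeta$ such that $\|\zeta(t)\|\ge1$ for all $t$. Put

$$
F_1(t)=w_\zeta(t)\zeta(t)^T/\|\zeta(t)\|^2,\qquad\text{so that }\|F_1(t)\|\le\gamma_1 .
$$

*Second, this reference can be perturbed without affecting agents near the average.* Call a solution of $\dot d=Ad+Bw$ *small* if $\|d\|\le\frac18$ and $4(\|w\|+\gamma_1\|d\|)\le\gamma-\gamma_1$. For a small solution, define

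$$
f(x,t)=F_1(t)x+\max\{0,\,1-4\|x-\zeta(t)-d(t)\|\}\,\big(w(t)-F_1(t)d(t)\big). \tag{26}
$$

Then $f\in\mathcal F_\gamma$, and $r_1=\zeta+d$, $r_2=\dots=r_N=0$ are references for $f$. Since $\|\zeta-\zeta/N\|\ge\frac12$,

$$
f(x,t)=F_1(t)x\qquad\text{whenever }\|x-\zeta(t)/N\|\le\tfrac18. \tag{27}
$$

Modulo the complexified controllable subspace, $(sI-A)v_0=0$. By stabilizability, $s$ is not an eigenvalue on this quotient. Thus $\operatorname{Re}v_0$ and $\operatorname{Im}v_0$ lie in the controllable subspace. Any state $z$ in that subspace can be reached from zero, or steered to zero, in unit time with $\|d\|+\|w\|\le c\|z\|$.

For $\tau'>\tau+1$, define a *pulse* by

$$
(d,w)=\epsilon\operatorname{Re}\big(e^{s(t-\tau')}(v_0,w_0)\big)\qquad\text{on }[\tau+1,\tau'].
$$

Join it to zero by such steering on $[\tau,\tau+1]$ and $[\tau',\tau'+1]$, and set it to zero elsewhere. Because $\operatorname{Re}s\ge0$, one fixed $\epsilon\in(0,\frac14]$ makes all pulses small. With each pulse, add the noise $-Cd$ to the measurement of $Cr_1$ during $[\tau,\tau+1]$. This measurement then equals $C\zeta$ throughout $[\tau,\tau']$.

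*Third, hidden perturbations defeat the controller.* Consider a closed-loop solution for finitely many disjoint pulses with admissible noise, starting with no pulses. Eventually $\bar r=\zeta/N$. Since the controller tracks, there is a time $\tau$ after the last pulse such that

$$
\|x_i(t)-\zeta(t)/N\|\le\frac{\epsilon}{2N}\qquad\text{for all }i\text{ and all }t\ge\tau .
$$

Suppose that $\operatorname{Re}s>0$. The noise of a new pulse starting at $\tau$ tends uniformly to zero as $\tau'\to\infty$. Choose $\tau'$ so that it is bounded by $\nu^*$, and add this pulse. On $[0,\tau']$ the measurements are unchanged. By (27), the values of $f$ along the agent trajectories are also unchanged there.

The old agent and controller trajectories thus solve the new closed loop on $[0,\tau']$. Extend them to $[0,\infty)$. Since $\|d(\tau')\|=\epsilon$,

$$
\|e_1(\tau')\|\ge\frac{\epsilon}{N}-\frac{\epsilon}{2N}=\frac{\epsilon}{2N}.
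$$

Repeat this construction indefinitely. Each stage preserves the data and the solution up to the end of the preceding pulse, and these times tend to infinity. The limit gives a function $f\in\mathcal F_\gamma$, an admissible noise, and a closed-loop solution with $\limsup\|e_1\|\ge\epsilon/(2N)$. This is a contradiction.

Suppose finally that $\operatorname{Re}s=0$. Start from the solution without pulses. Steer $d$ from zero during $[\tau,\tau+1]$ onto $\epsilon'\operatorname{Re}(e^{st}v_0)$, and follow this trajectory forever. For small $\epsilon'>0$, the perturbation is small and the masking noise is bounded by $\nu^*$. By (27), the old agent and controller trajectories remain a solution for all time. But now $e_1=-d/N+o(1)$, which does not tend to zero by (25). ∎

**Corollary 1.** Under Assumption 1, fix any $\gamma>\gamma_0$. The following statements are equivalent.

1. $(A,B)$ is stabilizable and $(A,B,C)$ is strongly detectable.
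2. For each $f\in\bigcup_{\gamma'>0}\mathcal F_{\gamma'}$, some controller that knows $f$ tracks from exact measurements.
3. Some controller tracks for all $f\in\mathcal F_\gamma$ and all noises below some positive continuous envelope.
4. One distributed controller that uses only relative outputs tracks for all $f\in\bigcup_{\gamma'>0}\mathcal F_{\gamma'}$ and all noises below some positive continuous envelope.

When these statements hold, $\lambda^*$ is the supremum of the exponential rates that can be guaranteed for all Lipschitz terms from exact measurements.

**Proof.** Theorem 2 shows that statement 1 implies statement 4, which implies statements 2 and 3. By Theorem 3, each of these implies statement 1. Theorems 1 and 2 attain every rate below $\lambda^*$, and Theorem 3(1) excludes every larger rate. ∎

**Remark 2.** Consider the double integrator with $C=(1,a)$, which is controllable and observable for every $a$. For $a=0$, every rate is attainable. For $a>0$, the limiting rate is $1/a$. For $a<0$, statement 3 fails for every $\gamma>0$. Consensus behaves differently. The observer-based protocol of [22] synchronizes the linear agents exponentially on a fixed connected graph for every $a$, and so it tolerates a sufficiently small Lipschitz term. For $a<0$, DAT has no such range of small Lipschitz constants.

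## 4 Conclusions

Distributed average tracking from relative outputs has been characterized for systems with an unknown Lipschitz term in the input channel, on fixed connected undirected graphs. Under stabilizability and strong detectability, two algorithms handle every Lipschitz constant and attain every rate below $\lambda^*$. Without these conditions, no controller that tolerates small sensor noise handles any Lipschitz bound above $\gamma_0$.

The adaptive algorithm has been analyzed only for exact measurements. The linear algorithm needs an unbounded gain, and its exact convergence is proved only for sufficiently fast-decaying noise. When Assumption 2 fails, the boundary value $\gamma=\gamma_0$ and the noise-free problem with a small Lipschitz bound remain undecided. A further question is the best accuracy attainable under persistent noise.
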